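# Lower bounds for Quantified Linear Programs with few existential variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A Quantified Linear Program (QLP) is a system of $m$ linear inequalities under existential quantifiers over the reals and universal quantifiers over intervals. Eliminating $k$ existential variables by the Fourier-Motzkin method creates up to $m^{2^k}$ rows. In ordinary Linear Programming, $O(m^{k+1})$ of these rows suffice. We show that for QLPs the exponent $2^k$ cannot be improved.

We associate an explicit integer $h(Q)\le 2^k$ with every quantifier string $Q$. It is the exact Helly number of $Q$ and the exact exponent of the worst-case number of facets left after eliminating $Q$. Under the Strong Exponential Time Hypothesis, it is also the exact exponent of the running time when a fixed $Q$ with $k\ge1$ follows a universal block of arbitrary length. This leads to a taxonomy of all fixed quantifier patterns.

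When the universal blocks may be long, totally unimodular matrices attain the same Helly number and facet exponent. Under the Exponential Time Hypothesis, they also require a running time with exponent of order $2^k$. The facet bound unconditionally refutes the polynomial bound that was claimed for quantifier elimination on such matrices.

## 1 Introduction

Subramani [Sub03] analyzed Quantified Linear Programs through a procedure, QLP-DECIDE, that removes quantifiers from the inside out. A universal step leaves the number of rows unchanged, while an existential step can roughly square it. A QLP with $m$ rows and $k$ existential variables therefore never produces more than $m^{2^k}$ rows, however many universal variables it has.

This bound looks wasteful, since $O(m^{k+1})$ rows suffice when there are no universal variables. We show that a single universal variable between consecutive existential ones makes the exponent $2^k$ necessary. More generally, we find the exponent $h(Q)$ of every quantifier string $Q$. We prove the following results.

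1. Every false QLP with string $Q$ has a false subsystem of at most $h(Q)$ rows. This is best possible for every $Q$ (Theorems (4.1) and (6.1)).
2. For fixed $Q$ and any number of free variables, eliminating $Q$ from $m$ rows leaves $\Theta(m^{h(Q)})$ facets in the worst case (Theorems (4.2) and (6.1)).
3. Fix $Q$ with at least one existential quantifier. QLPs whose string is a universal block followed by $Q$ are decidable in time $m^{h(Q)}$, up to a factor polynomial in the dimension and the bit length. Under the Strong Exponential Time Hypothesis (SETH), no smaller exponent is possible, even with at most two existential variables per row (Theorem (6.2)).
4. If the universal blocks may be long, the lower bounds in 1 and 2 hold for totally unimodular matrices. Under the Exponential Time Hypothesis (ETH), totally unimodular QLPs of size $S$ cannot be decided in time $f(k)\cdot S^{o(2^k)}$ (Theorems (6.1) and (6.3)).
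5. Every fixed quantifier pattern is either `coNP-complete` or solvable in polynomial time with an explicit exponent. That exponent is either $1$ or optimal under SETH (Theorem (7.1)).

Item 4 conflicts with Lemmas 6.1 and 6.3 of [Sub03]. They state that Fourier-Motzkin elimination preserves total unimodularity and that QLP-DECIDE is therefore polynomial on such matrices. We give unconditional counterexamples to both.

Section §2 contains the definitions and Section §3 reviews earlier work. Section §4 proves the upper bounds. Section §5 builds the gadget behind the lower bounds, which are derived in Section §6. Section §7 gives the taxonomy, and Section §8 lists open problems.

## 2 Problem Statement

A QLP is a query

$$q_1v_1\ q_2v_2\ \ldots\ q_nv_n\quad \mathbf A\cdot\vec v\le\vec b \tag{1}$$

where

- $Q=q_1\ldots q_n\in\{\exists,\forall\}^n$ is the *quantifier string*;
- an existential variable ranges over $\mathbb R$, and a universal variable $v_i$ ranges over a given non-empty interval $[l_i,u_i]$;
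- $\mathbf A$ has $m$ rows, and all the data are rationals of at most $L$ bits.

We write $k$ for the number of existential variables. A *subsystem* is obtained by deleting rows, keeping the quantifiers and their ranges.

We sometimes allow free variables, which are then counted in $n$. The values of the free variables that make the query true form its *solution set*. The bracket $[\,\cdot\,]$ around a condition is $1$ if the condition holds and $0$ otherwise.

QLP-DECIDE uses two rules, both of which preserve the solution set. An innermost universal variable is replaced, in each row separately, by the endpoint that maximizes the left-hand side. An innermost existential variable is removed by Fourier-Motzkin elimination, which pairs each of its lower bounds with each of its upper bounds.

A *signed interval matrix* is obtained from a $0/1$ matrix in which the ones of each column are consecutive, by negating some rows and columns. Such matrices are totally unimodular (TUM) [Sch86, §19.3].

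### 2.1 The exponent of a quantifier string

**Definition 2.1** *A* pattern *is a finite word $\pi$ over $\{\exists,\forall,\exists^*,\forall^*\}$. A string* matches *$\pi$ if it results from replacing each starred letter by any number of copies of its quantifier. $\mathrm{QLP}[\pi]$ is the problem of deciding QLPs whose string matches $\pi$.*

**Definition 2.2** *Let $Q$ be a string, or a pattern without $\exists^*$. Start from $(p,c)=(1,1)$, read $Q$ from left to right, and update as follows:*

$$\exists:\ (p,c)\mapsto(p,\ c+p),\qquad \forall:\ (p,c)\mapsto(\min\{2p,c\},\ c),\qquad \forall^*:\ (p,c)\mapsto(c,c).$$

*The final value of $c$ is denoted by $h(Q)$.*

The updates are monotone and maintain $1\le p\le c$. Leading universal quantifiers do not affect $h$. A long enough run of $\forall$ acts like $\forall^*$, so $h(\pi)$ is the largest $h(Q)$ among the strings matching $\pi$.

A block of $a$ existential quantifiers changes $c$ to $c+ap\le(a+1)c$. Hence, if the existential blocks of $Q$ have sizes $a_1,\ldots,a_r$, then

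$$h(Q)\le\prod_{i=1}^r(a_i+1)\le 2^k. \tag{2}$$

The first inequality is an equality for the *block pattern*

$$B(a_1,\ldots,a_r)=\forall^*\exists^{a_1}\ \forall^*\exists^{a_2}\ldots\forall^*\exists^{a_r}.$$

**Example (1):** We have $h(\exists^k)=k+1$ and $h((\exists\forall)^k)=2^k$. The lengths of the universal blocks matter: $h(\exists\exists\forall\exists\exists)=7$, whereas $h(\exists\exists\forall\forall\exists\exists)=9$.

### 2.2 The expansion

A *scenario* $\tau$ is a bit string that selects the lower (bit $0$) or upper (bit $1$) endpoint for each universal variable. Let $\tau|i$ be the prefix of $\tau$ for the universal variables that precede $v_i$.

The *expansion* of System (1) is a linear program with one inequality for each pair of a row and a scenario $\tau$. To form this inequality, we substitute the selected endpoints for the universal variables, and an unknown $X_{i,\tau|i}$ for each existential variable $v_i$. The next lemma is standard; see [LMW10].

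**Lemma 2.1** *A QLP is true if and only if its expansion is feasible.*

**Proof:** Projections and intersections of convex sets are convex, so every suffix of the quantifier string defines a convex set. Each universal interval may therefore be replaced by its two endpoints. The unknowns $X_{i,\sigma}$ are then the values of the Skolem functions. □

### 2.3 Hypotheses

Our lower bounds on size are unconditional. Those on the running time of arbitrary algorithms use the following standard hypotheses.

- **SETH** [IP01]: there is no $\delta>0$ such that, for every fixed clause width, satisfiability of CNF formulas on $\nu$ variables is decidable in time $O(2^{(1-\delta)\nu})$.
- **ETH** [IP01]: 3SAT is not decidable in time $2^{o(\nu)}$. It implies that the existence of a $K$-clique in an $N$-vertex graph is not decidable in time $f(K)N^{o(K)}$, for any computable $f$ [CHKX06].
- **The Weighted Clique Hypothesis** (see [BT17]): for fixed $K\ge3$ and $\epsilon>0$, the maximum weight of a $K$-clique, with polynomially bounded integer edge weights, cannot be computed in time $O(N^{K-\epsilon})$.

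## 3 Motivation and Related Work

QLPs originated in real-time scheduling [GPS95, Sub03]. They also express the feasibility of multistage robust linear programs with interval uncertainty in the right-hand side. There the existential variables are the decisions, and Fourier-Motzkin elimination with removal of redundant rows is used as a solution method [ZHS18]. It is therefore of interest to know how much such removal can achieve.

For ordinary projection it achieves a great deal. A facet left after $k$ eliminations comes from at most $k+1$ original rows. This fact underlies Chernikov's rule; see [Kha26] for a recent account. Theorem (4.1) is the corresponding fact for QLPs. Helly's theorem is a familiar tool in robust optimization [CC05]; our point is the exact value for each string.

Doubly exponential lower bounds for quantifier elimination go back to [Wei88, DH88]. Those constructions use disjunctions, whereas a QLP is a conjunction and defines only convex sets. We borrow from that tradition the idea of letting a universal variable select which part of a formula is checked. Products like the one in (2) occur as exponents in general real quantifier elimination [BPR96], but there the universal blocks contribute factors too. The interval ranges are essential: with unrestricted universal variables, quantified conjunctions of linear inequalities are decidable in polynomial time [RESW14].

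Regarding decision, [Sub03] shows that the pattern $\exists^*\forall^*$ is polynomial and that $\forall^*\exists^*$ is `coNP-complete`. The classification in [PKGH26] includes the `coNP`-completeness of continuous two-stage robust problems, which covers $\exists^*\forall^*\exists^*$. Hardness is also known for robust flow problems [COSS07]. These results do not give the dependence on $k$.

Two parameterized results are closer to ours. Zonotope containment, a special $\forall^*\exists^*$ query, has a tight ETH lower bound in terms of the ambient dimension, which counts equations [FGHS26]. Quantified Boolean formulas are `W[1]`-hard in the number of existential variables [ELO+24]. A single block of $k$ Boolean variables already distinguishes $2^k$ cases, whereas a single block of $k$ real variables has exponent only $k+1$. We know of no earlier work that determines the exponent of a QLP as a function of its quantifier string.

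Our reductions use two known techniques. The first splits a CNF formula into lists of partial assignments [Wil05, PW10]. The second represents pairwise submodular functions on ordered domains by cuts [Ish03, SF06].

## 4 The Subsystem Elimination Algorithm

Algorithm (4.1) applies the two elimination rules only to small subsystems.

> **Function** ELIM-BY-SUBSYSTEMS $(Q,\mathbf A,\vec b)$
>
> 1: $\mathcal L=\emptyset$
>
> 2: **for** each subsystem with at most $h(Q)$ rows **do**
>
> 3: &emsp; Eliminate $Q$ from the subsystem and add the resulting rows to $\mathcal L$
>
> 4: **end for**
>
> 5: **return** $(\mathcal L)$

Algorithm 4.1: Computing the solution set

Its correctness rests on the following theorem, which also holds for real data.

**Theorem 4.1** *If a QLP with string $Q$ is false, then some set of at most $h(Q)$ inequalities of its expansion is infeasible. In particular, it has a false subsystem with at most $h(Q)$ rows.*

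**Proof:** Let $\mathcal S$ be a minimal infeasible set of inequalities of the expansion. For $0\le i\le n$, group the members of $\mathcal S$ by the bits that their scenarios assign to the universal variables among $v_1,\ldots,v_i$. Let $P_i$ be the number of non-empty groups.

Let $V_i$ consist of the unknowns $X_{j,\tau|j}$, where $j\le i$, $v_j$ is existential and $\tau$ is the scenario of a member of $\mathcal S$. Put $C_i=|V_i|+1$.

An unknown outside $V_i$ occurs in at most one group. Project the feasible set of each group to $\mathbb R^{V_i}$. This gives $P_i$ convex sets, and a subfamily of them has a common point exactly when the union of the corresponding groups is feasible. By the minimality of $\mathcal S$, the whole family has no common point, while every proper subfamily has one. Helly's theorem gives

$$P_i\le C_i.$$

Applied to the individual inequalities, it also gives $|\mathcal S|\le C_n$.

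Now $(P_0,C_0)=(1,1)$, and there are two cases for each $i\ge1$:

1. If $q_i=\exists$, the groups are unchanged and each contributes one new unknown. Thus $P_i=P_{i-1}$ and $C_i=C_{i-1}+P_{i-1}$.
2. If $q_i=\forall$, each group splits into at most two. Thus $C_i=C_{i-1}$ and $P_i\le\min\{2P_{i-1},C_{i-1}\}$.

By monotonicity, $(P_i,C_i)$ is bounded coordinatewise by the state of Definition (2.2) after $i$ letters. Hence $|\mathcal S|\le h(Q)$. By Lemma (2.1), the rows used in $\mathcal S$ form a false subsystem. □

**Theorem 4.2** *For fixed $k$, Algorithm (4.1) describes the solution set by $O(m^{h(Q)})$ inequalities of size $\mathrm{poly}(n,L)$, in time $m^{h(Q)}\mathrm{poly}(n,L)$. The degrees of these polynomials do not depend on $k$.*

**Proof:** Apply Theorem (4.1) at each value of the free variables. It shows that the solution set is the intersection of the solution sets of the $O(m^{h(Q)})$ subsystems examined.

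Each subsystem produces at most $h(Q)^{2^k}=O(1)$ rows. An existential step multiplies bit lengths by at most a constant. A universal step only subtracts the product of a coefficient and an endpoint from each right-hand side. All numbers therefore have $2^{O(k)}nL$ bits. □

## 5 Adders

All our lower bounds use a QLP that tests the sign of a sum of $h$ numbers, although each row sees only one of them.

**Definition 5.1** *Let $T$ be a positive integer. An* adder *of size $h$ and range $T$ for a string $Q$ consists of ranges for the universal variables and affine functions $g_0,\ldots,g_{h-1}$ with the following property. For every $\vec t\in[-T,T]^h$, the query*

$$Q\,\vec v\qquad g_e(\vec v)+t_e\le0\quad(0\le e<h) \tag{3}$$

*is true if and only if $\sum_e t_e\le0$.*

Given an adder, choose for each $e$ a finite non-empty family of affine functions $f_{e,\alpha}$ of new variables $\vec w$, and form

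$$Q\,\vec v\qquad g_e(\vec v)+f_{e,\alpha}(\vec w)\le0\quad\text{for all }e,\alpha. \tag{4}$$

The rows with a given $e$ form *class* $e$. A *selection* $(\alpha_0,\ldots,\alpha_{h-1})$ picks one row from each class.

**Lemma 5.1** *At any $\vec w$ where all $|f_{e,\alpha}(\vec w)|\le T$, System (4) is true if and only if $\sum_e f_{e,\alpha_e}(\vec w)\le0$ for every selection.*

**Proof:** Take $t_e=\max_\alpha f_{e,\alpha}(\vec w)$ in System (3). □

### 5.1 An adder for every string

**Lemma 5.2** *For every $Q$ and $T$, there is an adder of size $h=h(Q)$ and range $T$ for $Q$, with coefficients in $\{0,\pm1\}$ and at most two existential variables in each row. For fixed $Q$, its data are integers of magnitude $O(T)$.*

**Proof:** We grow a directed cycle whose arcs are labelled by bit strings. The arcs with the same label form a *pile*. Start with a loop at a root vertex, carrying the empty label, and read $Q$ from left to right.

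- On $\exists v_i$, subdivide one arc of each pile. If the pile has label $\sigma$, name the new vertex $(i,\sigma)$. Both new arcs keep the label $\sigma$.
- On $\forall v_i$, split each pile as evenly as possible. Append $0$ to the labels in one part and $1$ to those in the other.

We claim that in state $(p,c)$ of Definition (2.2) there are $c$ arcs in $p$ non-empty piles, whose sizes differ by at most one. An existential step clearly preserves this. Consider a universal step. If $c\ge2p$, every pile has at least two arcs, and we get $2p$ piles whose sizes again differ by at most one. If $c<2p$, every pile has at most two arcs, and we get $c$ singletons. The claim follows, so the final cycle has $h$ arcs.

Every final label is a scenario. Moreover, if $(i,\sigma)$ is an end of an arc labelled $\tau$, then $\sigma=\tau|i$.

Give each universal variable the range $[0,M]$, where $M=3hT$. For a scenario $\tau$, let $\delta_\tau$ be the sum, over the universal variables $y$, of $y$ if $\tau$ selects $0$ and of $M-y$ if $\tau$ selects $M$. Then $\delta_\tau$ is $0$ in scenario $\tau$ and at least $M$ in every other scenario.

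Associate the variable $v_i$ with each vertex $(i,\sigma)$, and the constant $0$ with the root. For an arc $e$ labelled $\tau$, put

$$g_e=(\text{variable of its tail})-(\text{variable of its head})-\delta_\tau.$$

In the expansion, row $e$ in its own scenario reads

$$X_{\mathrm{tail}(e)}-X_{\mathrm{head}(e)}+t_e\le0, \tag{5}$$

where $X_{\mathrm{root}}=0$. If the expansion is feasible, summing (5) around the cycle gives $\sum_e t_e\le0$.

Conversely, suppose that $\sum_e t_e\le0$. For a vertex $u$, let $X_u$ be the sum of the $t_e$ along the cycle from the root to $u$. Set all other unknowns to $0$. This satisfies (5) for every arc. All unknowns have magnitude at most $hT$, so in any other scenario the left-hand side of row $e$ is at most $2hT-M+T\le0$. The expansion is feasible, and Lemma (2.1) completes the proof. □

### 5.2 A totally unimodular adder

Say that $g_0,\ldots,g_{h-1}$ has *interval form* if each variable has an interval of indices, such that its coefficient in $g_e$ is $(-1)^e$ inside the interval and $0$ outside.

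**Lemma 5.3** *Let $a_1,\ldots,a_r\ge1$ and $h=\prod_i(a_i+1)$. For every $T$, there is an adder of size $h$ and range $T$, in interval form, for a string matching $B(a_1,\ldots,a_r)$. It has at most $2h$ variables, its data are integers of magnitude $O(h^2T)$, and it can be built in time polynomial in $h$ and $\log T$.*

**Proof:** We use induction on $r$. For $r=0$, take $g_0=0$.

For $r\ge1$, put $a=a_r$. Let $g_0,\ldots,g_{H-1}$ be the adder for $a_1,\ldots,a_{r-1}$ with range $(a+1)T$, in the variables $\vec v$. We append quantifiers $\forall\vec z\ \exists\vec x$ whose elimination adds the new rows in groups of $a+1$ and leaves the old adder.

*Construction.* The new indices are $e=jH+i$, with $0\le j\le a$ and $0\le i<H$. We say that $e$ lies in *segment* $j$. Its *cell* is

$$\kappa(e)=\begin{cases}i&\text{if }H\text{ is odd},\\ \lfloor i/2\rfloor&\text{if }H\text{ is even}.\end{cases}$$

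Let $R$ be the number of cells in a segment, and put $W=2aT$. For each $1\le j\le a$, introduce

- an existential variable $x_j$, whose interval consists of segments $j-1$ and $j$;
- universal variables $z_{j,s}\in[-W,W]$ for $0\le s<R$. The interval of $z_{j,s}$ consists of the cells $\ge s$ of segment $j-1$ and the cells $<s$ of segment $j$.

Put $x_0=x_{a+1}=0$. Let $Z_e$ be the sum of the $z$-variables whose intervals contain $e$. Let $d_j=1$ for $j\in\{0,a\}$ and $d_j=2$ otherwise. For $e=jH+i$, define

$$g'_e=[j=0]\cdot g_i(\vec v)+(-1)^e\,(x_j+x_{j+1}+Z_e)-\tfrac12d_jRW.$$

The old variables keep their intervals inside segment $0$, so this list has interval form. Fix $\vec t\in[-T,T]^h$, and abbreviate $\phi_e=[j=0]\cdot g_i(\vec v)+t_e$.

*Eliminating $\vec x$.* Put $\eta_j=(-1)^j(x_j+x_{j+1})$. As $\vec x$ varies, $(\eta_0,\ldots,\eta_a)$ ranges over all vectors with sum zero.

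Call the parity of $e+j$ the *type* of row $e$. A row of even type is an upper bound on $\eta_j$, and a row of odd type is a lower bound. Let $\mathrm{lo}_j$ and $\mathrm{hi}_j$ be the best such bounds, possibly infinite. A suitable $\vec x$ exists if and only if

$$\mathrm{lo}_j\le\mathrm{hi}_j\ \text{ for all }j,\qquad\text{and}\qquad\sum_j\mathrm{lo}_j\le0\le\sum_j\mathrm{hi}_j.$$

Elimination therefore leaves two kinds of rows:

1. the sum of two rows $e,e'$ of opposite types in the same segment;
2. the sum of rows $e_0,\ldots,e_a$ of the same type, with $e_j$ in segment $j$.

*Eliminating $\vec z$.* In each of these rows, a $z$-term is replaced by $W$ times the absolute value of its coefficient.

For the first kind, $e$ and $e'$ have opposite parity. A $z$-variable survives in their sum exactly when its interval contains just one of them. If they lie in segment $j$, there are $d_j|\kappa(e)-\kappa(e')|$ such variables. We obtain

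$$\phi_e+\phi_{e'}\le d_jW\,\bigl(R-|\kappa(e)-\kappa(e')|\bigr). \tag{6}$$

For the second kind, $e_{j-1}$ and $e_j$ have opposite parity. The coefficient of $z_{j,s}$ is thus

$$\pm\bigl([\kappa(e_{j-1})\ge s]-[\kappa(e_j)<s]\bigr).$$

It is $0$ for exactly $|\kappa(e_{j-1})-\kappa(e_j)|$ of the $R$ values of $s$, and $\pm1$ for the others. Since $\sum_j d_j=2a$, we obtain

$$\sum_{j=0}^a\phi_{e_j}\le W\sum_{j=1}^a|\kappa(e_{j-1})-\kappa(e_j)|. \tag{7}$$

*Recovering the old adder.* Call a tuple in (7) *straight* if all its members have the same value of $\kappa$. If $H$ is odd, the straight tuples are $(i,H+i,\ldots,aH+i)$. If $H$ is even, every cell of every segment contains one row of each type. In both cases, each $i<H$ begins exactly one straight tuple $J_i$, and these tuples partition the indices.

The straight tuples give the rows

$$g_i(\vec v)+t'_i\le0\quad(0\le i<H),\qquad\text{where } t'_i=\sum_{e\in J_i}t_e. \tag{8}$$

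System (8) implies $\phi_e\le aT$ in segment $0$, and $\phi_e=t_e\le T$ holds in the other segments. So (8) bounds every left-hand side in (6) and (7) by $2aT=W$. Every right-hand side, except those of the straight tuples, is at least $W$. Hence (6) and (7) together are equivalent to (8).

Since $|t'_i|\le(a+1)T$, the inductive hypothesis applies. The query is true exactly when $\sum_i t'_i=\sum_e t_e\le0$.

*Size.* The step adds $a+aR\le2(h-H)$ variables, so there are at most $2h$ in all. The product of size and range equals $hT$ at every level of the recursion. Each level therefore introduces integers of magnitude at most $2hT$, and there are at most $h$ levels. □

## 6 Analysis

### 6.1 The size of the eliminated system

**Theorem 6.1** *Let $Q$ be any string and let $h=h(Q)$.*

1. *There is a false QLP with string $Q$ and $h$ rows, all of whose proper subsystems are true.*
2. *For every $m\ge h$, there is a QLP with string $Q$, at most $m$ rows and at most $m$ free variables, whose solution set has at least $\lfloor m/h\rfloor^h$ facets.*

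*For $h=\prod_i(a_i+1)$, both statements also hold with signed interval matrices, for a string of length at most $2h$ matching $B(a_1,\ldots,a_r)$.*

**Proof:** Take an adder of range $1$ from Lemma (5.2) or Lemma (5.3).

For statement 1, System (3) is false at $\vec t=(1,0,\ldots,0)$. Decreasing any one $t_e$ by $1$ makes it true. So deleting row $e$ makes it true as well.

For statement 2, give each class $\lfloor m/h\rfloor$ rows. Let $f_{e,\alpha}=w_{e,\alpha}$ be a separate free variable for each row. By Lemma (5.1), inside the cube $|w_{e,\alpha}|<1$ the solution set is described by the inequalities $\sum_e w_{e,\alpha_e}\le0$, one for each selection.

Fix a selection, and consider the point whose selected coordinates are $0$ and whose other coordinates are $-\frac12$. The inequality of this selection is tight there, and all the others are strict. Near this point the solution set coincides with a half-space. Each selection thus gives a different facet.

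In the case of Lemma (5.3), list the rows class by class. We have only repeated rows consecutively and added unit columns, so the matrix is a signed interval matrix. □

**Corollary 6.1** *QLP-DECIDE takes exponential time on TUM matrices, even if it discards all redundant rows after every step.*

**Proof:** Take $a_1=\cdots=a_k=1$ and $m=2^{k+1}$. Theorem (6.1) gives a TUM system with at most $2m$ variables and polynomially bounded data, whose solution set has at least $2^{m/2}$ facets. Quantify the free variables existentially at the front. The strict alternation required in [Sub03] is obtained by inserting zero columns. When QLP-DECIDE reaches the formerly free variables, it holds at least $2^{m/2}$ rows. □

**Example (2):** The closure statement of [Sub03, Lemma 6.1] already fails in one step. The rows $(1,1,1)$, $(1,1,0)$, $(0,-1,0)$ and $(0,-1,-1)$ form a signed interval matrix. Eliminating the middle variable produces the rows $(1,1)$ and $(1,-1)$, whose determinant is $-2$. The argument in [Sub03] treats the step as a pivot, but a pivot clears a column using one fixed row.

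**Remark 6.1** With general matrices and the pattern $\forall^*Q$, two free variables suffice for $\Omega(m^{h})$ facets, where $h=h(Q)$. Let each class have $D$ rows, with $D$ a power of two. Read a selection as the bits $\beta_i$ of an integer $\alpha=\sum_i2^i\beta_i<D^h$. The expression

$$\alpha w_1-w_2+\sum_{i<j}(\beta_i-\beta_j)\,y_{ij}$$

is affine in the bits, so it splits as $\sum_e f_{e,\alpha_e}$. Quantify $y_{ij}$ universally over $[-2^{i+j},2^{i+j}]$. Eliminating these variables leaves $w_2\ge\alpha w_1+\alpha(D^h-1-\alpha)$. The boundary lines are $D^h$ distinct tangents of one parabola. If $T$ is large enough for Lemma (5.1) to apply around all points of tangency, each line contributes an edge.

### 6.2 Running time

Theorem (6.1) limits algorithms that eliminate quantifiers. The next theorem applies to all algorithms.

**Theorem 6.2** *Assume SETH. Fix a string $Q$ with $h=h(Q)\ge2$, and let $\epsilon>0$. Then $\mathrm{QLP}[\forall^*Q]$ cannot be decided in time $m^{h-\epsilon}\mathrm{poly}(n,L)$. This holds even if $\mathbf A$ has entries in $\{0,\pm1\}$ and every row has at most two existential variables.*

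**Proof:** Take a CNF formula with $\nu$ variables and $\mu\ge1$ clauses. Split its variables into groups $0,\ldots,h-1$, each of size at most $\lceil\nu/h\rceil$. For an assignment $\alpha$ to group $e$, let $s_i(e,\alpha)$ be $1$ if $\alpha$ satisfies a literal of clause $i$, and $0$ otherwise.

Introduce variables $y_{i,j}\in[0,1]$, for $1\le i\le\mu$ and $0\le j<h$. Put

$$f_{e,\alpha}(\vec y)=\sum_{i=1}^{\mu}s_i(e,\alpha)\Bigl(y_{i,e}-\sum_{j>e}y_{i,j}\Bigr)-[e=0]\cdot(\mu-1).$$

Form System (4) with the adder of Lemma (5.2) of range $(h+1)\mu$, and prefix it with $\forall\vec y$. The matrix has the stated form.

For a selection, the coefficient of $y_{i,j}$ in $\sum_e f_{e,\alpha_e}$ is

$$s_i(j,\alpha_j)-\sum_{e<j}s_i(e,\alpha_e).$$

It equals $1$ if $j$ is the first group that satisfies clause $i$, and is at most $0$ otherwise. Hence

$$\max_{\vec y}\ \sum_e f_{e,\alpha_e}(\vec y)=(\text{number of satisfied clauses})-(\mu-1).$$

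By Lemma (5.1), the QLP is true if and only if the formula is unsatisfiable.

The QLP has $m=O(2^{\nu/h})$ rows, and $n$ and $L$ are $O(\mu)$. We may assume $\epsilon\le1$. The stated running time would then decide satisfiability in time $2^{(1-\epsilon/h)\nu}\mathrm{poly}(\nu,\mu)$. For each fixed clause width, $\mu$ is polynomial in $\nu$, so this contradicts SETH. □

For $Q=(\exists\forall)^k$, the exponent $2^k$ of QLP-DECIDE is thus optimal under SETH. The hard instances have size $m\cdot\mathrm{polylog}(m)$, so the bound also holds in terms of the input size.

### 6.3 Running time on totally unimodular matrices

In the TUM case, the outer universal variables must also have interval columns. This still allows an arbitrary weight between any two of $h-1$ classes, with one class spent on a slack value.

**Lemma 6.1** *Let $K=\prod_i(a_i+1)-1\ge2$. Suppose we are given an integer $\theta$ and integers $\omega(\alpha,\alpha')$ of magnitude at most $U$, for $\alpha,\alpha'\in\{0,\ldots,N-1\}$. We can construct a QLP with pattern $B(a_1,\ldots,a_r)$ and a signed interval matrix, which is true if and only if*

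$$\sum_{1\le e<e'\le K}\omega(\alpha_e,\alpha_{e'})\le\theta\qquad\text{for all }\alpha_1,\ldots,\alpha_K. \tag{9}$$

*It has $K+1\le m\le2KN$ rows, at most $m^2$ variables, and integer data bounded by a polynomial in $m$, $U$ and $|\theta|$. The construction takes time polynomial in $K$ and the input length.*

**Proof:** Let $S=K(N-1)$, and add a slack value $\alpha_0\in\{0,\ldots,S\}$. Define

$$\Phi(\alpha_0,\ldots,\alpha_K)=\sum_{1\le e<e'\le K}\omega(\alpha_e,\alpha_{e'})-\theta-2U\,(\alpha_0+\cdots+\alpha_K-S)^2.$$

The square vanishes for a suitable $\alpha_0$. So (9) holds exactly when $\Phi\le0$ everywhere.

*Writing $\Phi$ with cuts.* Every function $\psi$ of two non-negative integers satisfies

$$\psi(\alpha,\alpha')=\psi(\alpha,0)+\psi(0,\alpha')-\psi(0,0)+\sum_{s,s'\ge1}\Delta\psi(s,s')\,[\alpha\ge s]\,[\alpha'\ge s'],$$

where $\Delta\psi(s,s')=\psi(s,s')-\psi(s-1,s')-\psi(s,s'-1)+\psi(s-1,s'-1)$.

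For $e<e'$, the term of $\Phi$ involving both $\alpha_e$ and $\alpha_{e'}$ is $\omega(\alpha_e,\alpha_{e'})-4U\alpha_e\alpha_{e'}$, with $\omega$ omitted if $e=0$. Its differences $\Delta$ lie in $[-8U,0]$.

Put $\beta_{e,s}=[\alpha_e\ge s]$, for each positive $s$ in the domain of $\alpha_e$. For bits we have $-2\beta\beta'=|\beta-\beta'|-\beta-\beta'$. We can therefore compute integer-valued functions $\chi_e$ and integers $\lambda_{e,s,e',s'}\in[0,8U]$ with

$$2\Phi=\sum_{e=0}^K\chi_e(\alpha_e)+\sum_{e<e'}\ \sum_{s,s'}\lambda_{e,s,e',s'}\,|\beta_{e,s}-\beta_{e',s'}|. \tag{10}$$

*Ordering the rows.* Class $e$ has a row $(e,\alpha)$ for each possible value $\alpha$ of $\alpha_e$. List the classes in order. Within an even class, list the rows by decreasing $\alpha$, and within an odd class, by increasing $\alpha$. Let *gap* $(e,s)$ be the place between the rows $(e,s-1)$ and $(e,s)$.

Fix a selection, and give the selected row of class $e$ the weight $(-1)^e$. We claim that the total weight before gap $(e,s)$ is $\beta_{e,s}$.

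1. If $e$ is even, the earlier classes contribute $0$ and class $e$ contributes $[\alpha_e\ge s]$.
2. If $e$ is odd, the earlier classes contribute $1$ and class $e$ contributes $-[\alpha_e<s]$.

*The QLP.* For each term $\lambda=\lambda_{e,s,e',s'}$ of (10), introduce a variable $y\in[-\lambda,\lambda]$. Its interval consists of the rows between the gaps $(e,s)$ and $(e',s')$. Let $Y_{e,\alpha}$ be the sum of those $y$-variables whose intervals contain row $(e,\alpha)$, and put

$$f_{e,\alpha}(\vec y)=\chi_e(\alpha)+(-1)^e\,Y_{e,\alpha}.$$

By the claim, the variable for $\lambda_{e,s,e',s'}$ has coefficient $\beta_{e',s'}-\beta_{e,s}$ in the sum of the selected functions. By (10), the maximum of this sum over $\vec y$ is $2\Phi$.

Form System (4) with the adder of Lemma (5.3), with a range that bounds every $|f_{e,\alpha}|$, and prefix it with $\forall\vec y$. By Lemma (5.1), the QLP is true exactly when $\Phi\le0$ everywhere.

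After the rows of the odd classes are negated, every column is the indicator vector of an interval. There are $m=KN+S+1$ rows. There are at most $\binom m2$ variables $y$ and at most $2m$ adder variables, which is at most $m^2$ in all because $m\ge3$. □

**Theorem 6.3** *The following hold for QLPs with signed interval matrices, and hence for TUM QLPs.*

1. *Deciding them is* `coNP-hard` *for the pattern $\forall^*\exists^*$. It is also* `coNP-hard` *when there are at most $\log_2m$ existential variables and the string is otherwise unrestricted.*
2. *Under ETH, they cannot be decided in time $f(k)\cdot S^{o(2^k)}$, where $S$ is the input size and $f$ is computable.*
3. *Fix a block pattern with $h=\prod_i(a_i+1)\ge5$, and let $\epsilon>0$. Under the Weighted Clique Hypothesis, the instances of this pattern with at most $m^2$ variables cannot be decided in time $m^{h-1-\epsilon}\mathrm{poly}(L)$.*

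**Proof:** Given a graph, let $\omega$ be $0$ on adjacent pairs and $-1$ on all other pairs, including equal ones. With $\theta=-1$, condition (9) says that there is no $K$-clique. Taking $r=1$ and $a_1=K$ proves the first part of statement 1.

Next, given a clique size $K_0\ge2$, choose the least $k$ with $K=2^k-1\ge K_0$. Add $K-K_0$ vertices adjacent to all others, and apply Lemma (6.1) with $a_1=\cdots=a_k=1$. This is a polynomial-time reduction with $2^k\le m$ and $2^k\le2K_0$. The rest of statement 1 follows, and so does statement 2, by [CHKX06].

For statement 3, let $K=h-1\ge4$ and let $\omega$ be the edge weights. Give non-adjacent and equal pairs a negative weight whose magnitude exceeds $K^2$ times that of any edge weight. Binary search on $\theta$ finds the maximum clique weight with $O(\log N)$ queries. Each query has $m=O(N)$ and $L=O(\log N)$, and is written down with $O(N^3)$ arithmetic operations. The total time would be $(N^3+N^{K-\epsilon})\,\mathrm{polylog}(N)$, contradicting the hypothesis. □

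## 7 A taxonomy of quantifier patterns

The taxonomy of [Sub03] settles the patterns $\exists^*\forall^*$ (**E**-QLPs) and $\forall^*\exists^*$ (**F**-QLPs). We can now treat every fixed pattern.

**Theorem 7.1** *Let $\pi$ be a fixed pattern.*

1. *If some $\exists^*$ occurs after some $\forall^*$, then $\mathrm{QLP}[\pi]$ is* `coNP-complete`*, even for TUM matrices.*
2. *Otherwise, let $\rho$ be the suffix of $\pi$ that starts at its first $\forall^*$ (empty if there is none), and let $h=h(\rho)$. Then $\mathrm{QLP}[\pi]$ is decidable in time $m^h\mathrm{poly}(n,L)$. If $h\ge2$ and SETH holds, it is not decidable in time $m^{h-\epsilon}\mathrm{poly}(n,L)$ for any $\epsilon>0$.*

**Proof:** A string $Q$ matching $\pi$ has at most $|\pi|$ existential blocks. By (2), $h(Q)\le(n+1)^{|\pi|}$. By Theorem (4.1), a false instance has an infeasible set of polynomially many inequalities in its expansion. This set is a certificate that can be checked by linear programming, so $\mathrm{QLP}[\pi]$ is in `coNP`. Hardness in case 1 follows from Theorem (6.3), after padding with zero columns.

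In case 2, write $Q=Q'Q''$, where $Q''$ matches $\rho$ and $Q'$ matches the rest of $\pi$. The string $Q''$ has a bounded number of existential quantifiers, and $h(Q'')\le h$. Theorem (4.2) eliminates it and leaves $O(m^h)$ rows.

The string $Q'$ has a bounded number of universal quantifiers. The expansion of the remaining QLP therefore has $O(n)$ unknowns and $O(m^h)$ inequalities, each of size $\mathrm{poly}(n,L)$. The ellipsoid method decides feasibility with a number of separation queries, and an amount of other work, polynomial in the dimension and the size of one inequality [GLS88, Chapter 6]. Each query is answered by one scan of the inequalities. This gives the upper bound.

For the lower bound, fix a string $Q''$ matching $\rho$ with $h(Q'')=h$. Since $\rho$ begins with $\forall^*$, prefixing $Q''$ with universal quantifiers preserves the match. Apply Theorem (6.2) and pad with zero columns. □

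**Example (3):** The table lists some instances of Theorem (7.1).

| Pattern | Exponent of $m$ |
|---|---|
| $\exists^*\forall^*$ | $1$ |
| $\forall^*\exists^k$ and $\exists^*\forall^*\exists^k$ | $k+1$ |
| $\forall^*\exists\exists\forall\exists\exists$ | $7$ |
| $\forall^*(\exists\forall)^k$ | $2^k$ |
| $B(a_1,\ldots,a_r)$ | $\prod_i(a_i+1)$ |

## 8 Conclusion

The integer $h(Q)$ determines the worst-case size of minimal false subsystems and the exponent of the eliminated system. After an unrestricted universal block, it also determines the exponent of the running time, under SETH. In particular, the repeated squaring in Fourier-Motzkin elimination cannot be pruned away when the quantifiers alternate. With long universal blocks, total unimodularity does not prevent it either.

We leave three questions open.

1. What is the exact time exponent of a block pattern on TUM matrices? Under the Weighted Clique Hypothesis, Theorems (4.2) and (6.3) determine it up to an additive constant, for instances with at most $m^2$ variables.
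2. What is the facet exponent of a fixed string when the number of free variables is also fixed? Remark (6.1) needs an outer universal block whose length grows with $m$.
3. How long must the universal blocks be for a TUM system with $k$ existential variables to attain the Helly number $2^k$?
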